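# Worst-case almost sure exponents for the last iterate of an accelerated random block coordinate method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the accelerated random block coordinate primal-dual method of Staudigl and Jacquot for strongly convex problems with possibly inconsistent linear constraints. Given a saddle point and i.i.d. sampling with equal marginals, the squared feasibility residual of the last iterate is known to be $o(k^{-2})$ almost surely. Under the same assumptions we improve this to $o(k^{-5/2}\log^2k)$, and we bound the objective error of the last iterate by $o(k^{-5/4}\log k)$. Conversely, when one of $d\ge3$ blocks is drawn uniformly, there is a single problem in $d+1$ variables on which, almost surely, the two errors are not $O(k^{-5/2-2/d})$ and $O(k^{-5/4-1/d})$, respectively. Hence $5/2$ and $5/4$ are the best exponents valid for all numbers of blocks.

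## 1 Introduction

This paper concerns the problem
$$
\min\Big\{\Psi(x):=\sum_{i=1}^d(\phi_i+r_i)(x^{(i)})\ :\ x\in\arg\min h\Big\},\qquad h(x):=\tfrac12|Ax-b|^2, \tag{P}
$$
where the $\phi_i$ are smooth and convex, the $r_i$ are strongly convex, and $Ax=b$ need not be solvable. Write $h^*=\min h$ and let $\Psi^*$ be the optimal value.

Staudigl and Jacquot [1] solve (P) by a random block coordinate method with iterates $x_k$ and weighted averages $w_k$. Their theorem for the strongly convex case states that, almost surely,
$$
h(w_k)-h^*=O(k^{-4}),\qquad |\Psi(w_k)-\Psi^*|=O(k^{-2}),\qquad h(x_k)-h^*=o(k^{-2}).
$$
We ask how far the guarantee for the last iterate $x_k$ can be improved. It comes from the summability of $k^2(h(x_k)-h^*)$, which suggests the exponent $3$. The correct exponent is $5/2$. Two informal examples, which the proofs do not rely on, indicate why.

**Example 1 (Slow oscillations).** On a quadratic problem, the rescaled primal error $U$ and the dual error $Y$ along a small singular value $\omega$ roughly follow $\dot U=-U/t-\omega Y$, $\dot Y=\omega U$. Their energy decays like $1/(\omega t)$ until discretisation removes it at time $\omega^{-2}$. The worst choice of $\omega$ gives a squared residual of order $k^{-7/2}$.

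**Example 2 (Waiting times).** Suppose one block is drawn uniformly per iteration. A block that waits $G$ iterations can have its residual multiplied by $1-G/d$, and $\mathbb E(1-G/d)^2=1-1/d$. For large $d$, products of these factors have a tail index close to $2$. Within $k$ iterations, a rare run of draws therefore amplifies the squared residual by almost $k$.

### 1.1 Related Methods

**Primal-dual coordinate methods.** The method of [1] builds on the Chambolle–Pock algorithm [2], its primal interpretation [3], and the coordinate version of Luke and Malitsky [4]. A parallel analysis is given in [5]. Related accelerated schemes bound the mean squared distance to the solution by $O(k^{-2})$ [6, 7], and linear rates are known under metric subregularity [8]. The last-iterate rates in [9] concern a momentum sequence which plays the role of $w_k$. We know of no earlier bound for $x_k$ with an exponent above $2$ under the assumptions of [1].

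For constant steps, [4, Theorem 1] infers an almost sure $o(1/k)$ rate from summability. The analogous inference here would give $o(k^{-3})$, which our example refutes for $d\ge4$. We do not treat constant steps.

**Lower bounds for last iterates.** Tight bounds for the deterministic constant-step method appear in [10]. A gap between almost sure and expected rates of stochastic gradient descent is shown in [11]. Fixed objectives on which a deterministic accelerated method is slow along a subsequence are constructed in [12].

**Techniques.** Comparing an iterate with earlier iterates is a standard last-iterate device [13]. Equipartition of energy is classical for oscillators; see [14] for the vanishing damping of Example 1. Convexity inequalities between time-shifted signals go back to Zames and Falb [15]. The tail mechanism of Example 2 is that of Kesten [16].

### 1.2 Contribution

We keep the algorithm and step sizes of [1], together with its assumptions: strong convexity, a saddle point, and i.i.d. sampling with equal marginals.

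- (i) Theorem 4 proves the dimension-free bound $\sum_{k\le N}k^3\,\mathbb E[h(x_k)-h^*]=O(\sqrt N)$. Up to logarithms, this yields the almost sure exponents $5/2$ for feasibility and $5/4$ for the objective.
- (ii) Theorem 7 shows that, for uniform single-block sampling with $d\ge3$, the exponents $5/2+2/d$ and $5/4+1/d$ fail with probability one on a fixed finite-dimensional problem.

### 1.3 Organisation of this paper

Sections 2 and 3 give the assumptions and the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Two elementary computations are deferred to the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$. The matrix $A\ne0$ has column blocks $A_i$. The convex conjugate of $f$ is $f^*$. Positive constants $c,C$ may change from line to line.

### 2.2 Problem data and saddle points

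**Assumption 1.** Each $\phi_i$ is convex with $L_i$-Lipschitz gradient. Each $r_i$ is proper, closed and $\mu_i$-strongly convex, with $\mu_i>0$. There are $x^*\in\arg\min h$ and $y^*$ with $-A^\top y^*\in\partial\Psi(x^*)$.

Put $\Upsilon=\operatorname{blkdiag}(\mu_iI)$ and $L=\max_iL_i/\mu_i$.

### 2.3 Random Sampling

**Assumption 2.** The sets of active blocks are i.i.d., and each block is active with the same probability $\pi\in(0,1]$.

Let $E_k$ be the coordinate projection onto the blocks active at step $k\ge0$, and put $\Xi=\pi^{-2}\,\mathbb E[E_kA^\top AE_k]$. We write $\mathbb E_k$ for expectation conditional on $E_0,\dots,E_{k-1}$. Every iterate takes finitely many values, so all expectations below exist.

## 3 Parallel block coordinate algorithm

Set $\alpha=\pi/\lambda_{\max}(\Upsilon^{-1/2}\Xi\Upsilon^{-1/2})$ and $\kappa=(1+L)/\pi$. Choose $t_0>\kappa$, and define $t_{k+1}>\kappa$ and $\sigma_k$ by
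$$
(t_{k+1}-\kappa)(t_{k+1}+\pi^{-1}-1)=(t_k-\kappa)(t_k+\pi^{-1}),\qquad \sigma_k=\alpha(t_k-\kappa). \tag{1}
$$
With $\tau_k=1/t_k$, this is the quadratic equation defining the accelerated policy in [1, Appendix B]. Starting from $x_0$ and $y_0=\sigma_0(Ax_0-b)$, Algorithm 2 of [1] reads
$$
\begin{aligned}
\hat x_k^{(i)}&=\arg\min_u\Big\{r_i(u)+\langle\nabla\phi_i(x_k^{(i)})+A_i^\top y_k,u\rangle+\tfrac{\pi\mu_it_k}{2}|u-x_k^{(i)}|^2\Big\},\\
x_{k+1}&=x_k+E_k(\hat x_k-x_k),\\
y_{k+1}&=y_k+\tfrac{\sigma_k}{\pi}A(x_{k+1}-x_k)+\sigma_{k+1}(Ax_{k+1}-b).
\end{aligned} \tag{2}
$$
In Sections 3 and 4, constants depend only on $\pi$, $L$ and $t_0$.

### 3.1 A normalised form

Replace $x$, $A$, $\sigma_k$ and $y_k$, respectively, by
$$
\Upsilon^{1/2}(x-x^*),\quad \sqrt\alpha A\Upsilon^{-1/2},\quad \sigma_k/\alpha,\quad \alpha^{-1/2}\Big(y_k-y^*-\sum_{j\le k}\sigma_j(Ax^*-b)\Big).
$$
Since $A^\top(Ax^*-b)=0$, this removes the inconsistency. In the new variables,
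$$
\sigma_k=t_k-\kappa,\qquad A^\top A\preceq\Xi\preceq\pi I,\qquad h-h^*=|Ax|^2/(2\alpha).
$$
The Lagrangian gap $\Psi(x)-\Psi^*+\langle y^*,A(x-x^*)\rangle$ of the original problem becomes $f(x)+\frac12|x|^2$. Here $f$ is closed, convex and separable, with $f(0)=0$ and $0\in\partial f(0)$. In particular $f,f^*\ge0$.

With $\delta_k=\hat x_k-x_k$ and $\lambda_k=y_k-\sigma_kAx_k$, the iteration is
$$
\pi t_k\delta_k+\hat x_k+A^\top y_k+\eta_k=0,\qquad x_{k+1}=x_k+E_k\delta_k,\qquad \lambda_{k+1}=y_k+\tfrac{\sigma_k}{\pi}AE_k\delta_k. \tag{3}
$$
The vector $\eta_k$ is the gradient of the smooth part of $f$ at $x_k$ plus a subgradient of the remaining part at $\hat x_k$. Convexity and the descent lemma give $f(x)\ge f(\hat x_k)+\langle\eta_k,x-\hat x_k\rangle-\frac L2|\delta_k|^2$ for all $x$. With $\varphi_k=f(\hat x_k)$ and $\psi_k=f^*(\eta_k)$, this says
$$
\varphi_k+\psi_k\le\langle\eta_k,\hat x_k\rangle+\tfrac L2|\delta_k|^2. \tag{4}
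$$

### 3.2 Rescaled iterates

Put $W_k=\sigma_k(t_k+\pi^{-1}-1)$, so that $W_{k+1}=W_k+\sigma_k$. By Appendix A, $\sigma_k$ is increasing and, for $k\ge1$,
$$
\sigma_{k+1}-\sigma_k=\tfrac12+O(1/k),\qquad \sigma_k=\tfrac k2+O(\log(k+1)),\qquad \sqrt{W_k}=\sigma_k+O(1). \tag{5}
$$
Define
$$
X_k=\sqrt{W_k}\,x_k,\quad \hat X_k=\sigma_k\hat x_k,\quad z_k=(X_k,\lambda_k),\quad \hat z_k=(\hat X_k,y_k),
$$
$$
\rho_k=\sigma_k(|Ax_k|+|\delta_k|)+|x_k|.
$$
Split $z_{k+1}-z_k=v_k+n_k$, where $v_k=\mathbb E_kz_{k+1}-z_k$. Superscripts $X$ and $\lambda$ denote components. By (5),
$$
X_{k+1}-X_k=x_k/2+t_kE_k\delta_k+O(|x_k|/k+|\delta_k|).
$$
Together with (3), this gives, for $k\ge1$,
$$
|z_{k+1}-z_k|+|v_k|+|n_k|+|\hat z_k-z_k|\le C\rho_k, \tag{6}
$$
$$
v_k=\big(-A^\top y_k-\eta_k-X_k/k+e_k,\ A\hat X_k\big),\qquad |e_k|\le C\big(\rho_k/k+|X_k|k^{-3/2}\big), \tag{7}
$$
$$
\hat z_k-z_k=Jv_k+O(|x_k|+|\delta_k|),\qquad J(u,w):=(u/\pi,\ w-Au/\pi). \tag{8}
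$$

## 4 Convergence Analysis

Relations (3) and (4) are invariant under $(x,y,f)\mapsto(x/R,\,y/R,\,f(R\,\cdot)/R^2)$. We may therefore assume $|z_0|\le1$ in the proofs of this section.

### 4.1 Lyapunov function and key estimates

The first lemma is a primal-dual form of the Lyapunov inequality of [1], with the gap terms retained. Put
$$
D_k=\sigma_k^2\big(|Ax_k|^2+\langle(\pi I-\Xi)\delta_k,\delta_k\rangle\big)\ge0.
$$

**Lemma 1.** We have
$$
\mathbb E_k|z_{k+1}|^2\le|z_k|^2-\sigma_k|\hat x_k|^2-2\sigma_k(\varphi_k+\psi_k)-D_k, \tag{9}
$$
$$
\|\rho_k\|^2\le C\big(\mathbb ED_k+\mathbb ED_{k+1}+\|x_k\|^2\big). \tag{10}
$$
Consequently $\|z_k\|\le1$, and
$$
\sum_{k\ge1}\Big(\frac{\|X_k\|^2+\|\hat X_k\|^2}{k}+k\,\mathbb E(\varphi_k+\psi_k)+\mathbb ED_k+\|\rho_k\|^2\Big)\le C. \tag{11}
$$

*Proof.* Omitting the index $k$, expansion of the squares gives
$$
\begin{aligned}
\mathbb E_k|X_{k+1}|^2-|X|^2&=\sigma|\hat x|^2+\sigma\pi t(|\hat x|^2-|x|^2),\\
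\mathbb E_k|\lambda_{k+1}|^2-|\lambda|^2&=2\sigma\langle A^\top y,\hat x\rangle-\sigma^2|Ax|^2+\sigma^2\langle\Xi\delta,\delta\rangle.
\end{aligned}
$$
By (3) and (4),
$$
2\langle A^\top y,\hat x\rangle\le-\pi t(|\hat x|^2-|x|^2)-2|\hat x|^2-2(\varphi+\psi)-(\pi t-L)|\delta|^2.
$$
Since $\pi t-L\ge\pi\sigma$, we obtain (9). For (10), use
$$
\langle\Xi\delta_k,\delta_k\rangle=\pi^{-2}\mathbb E_k|Ax_{k+1}-Ax_k|^2.
$$
Summing (9), and then using (5), (6) and (10), gives (11). ∎

We next subtract the energy of a slowly moving reference point. Fix a window length $s\ge1$. For any sequence, write $\bar\xi_k=s^{-1}\sum_{l=k}^{k+s-1}\xi_l$. For $j\le k$, define
$$
V_k=\frac1s\sum_{l=k}^{k+s-1}\|z_l\|^2-\|\bar z_k\|^2,\qquad
\mathcal E_{j,k}=\frac1s\sum_{l=k}^{k+s-1}\|z_l\|^2-\|\mathbb E_j\bar z_k\|^2.
$$
Thus $V_k=V_k^X+V_k^\lambda$ is the expected empirical variance over the window, and $0\le V_k\le\mathcal E_{j,k}\le1$. The error terms will be
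$$
B_k=\sum_{r=0}^{s-1}\frac{(r+1)(s-1-r)}{4s}\,\mathbb E\psi_{k+r},
$$
$$
\beta_k=k^{-3/2}+\frac1s\sum_{l=k}^{k+s-1}\Big(\frac{\|\rho_l\|}{l}+\frac{s\|X_l\|^2}{l^2}+\frac{s\,\mathbb E\psi_l}{l}\Big).
$$
By (11) and the Cauchy–Schwarz inequality,
$$
\sum_{k\ge s}B_k\le Cs,\qquad \sum_{k=s}^{s^2}k\beta_k\le Cs,\qquad \sum_{k\ge s}V_k^X/k\le C. \tag{12}
$$

**Lemma 2.** For $k\ge s$ and $j\le k$,
$$
\mathcal E_{j,k+1}-\mathcal E_{j,k}\le-\frac2kV_k^X-\mathbb E\bar D_k+\frac{C}{s^2}\|z_{k+s}-z_k\|^2+2(B_k-B_{k+1})+C\beta_k. \tag{13}
$$

*Proof.* For $k\le l<k+s$, we have $1/\sigma_l=2/k+O(s/l^2+k^{-3/2})$ and $\|\hat X_l\|^2\ge\|X_l\|^2-C\|\rho_l\|$. Averaging (9) therefore shows that the first term of $\mathcal E_{j,k}$ has increment at most
$$
-\frac{2}{ks}\sum_{l=k}^{k+s-1}\|X_l\|^2-2\,\mathbb E\,\overline{\sigma(\varphi+\psi)}_k-\mathbb E\bar D_k+C\beta_k.
$$

Put $P=\mathbb E_j\bar z_k$, $\hat P=\mathbb E_j\bar{\hat z}_k$ and
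$$
w=\mathbb E_j\bar z_{k+1}-P=\mathbb E_j\bar v_k=\mathbb E_j(z_{k+s}-z_k)/s.
$$
By (8), $\|\hat P-P-Jw\|\le C/k$. By (6), $\|w\|/k\le C\beta_k$. Hence
$$
\|P+w\|^2-\|P\|^2\ge2\,\mathbb E\langle\hat P,w\rangle-C\|w\|^2-C\beta_k.
$$
When (7) is inserted into $\langle\hat P,w\rangle$, the two terms containing $A$ cancel. What remains is
$$
\mathbb E\langle\hat P,w\rangle=-\mathbb E\langle\mathbb E_j\bar{\hat X}_k,\mathbb E_j\bar\eta_k\rangle-\tfrac1k\|\mathbb E_j\bar X_k\|^2+O(\beta_k).
$$
The Fenchel–Young and Jensen inequalities give $\langle\mathbb E_j\hat x_l,\mathbb E_j\eta_m\rangle\le\mathbb E_j(\varphi_l+\psi_m)$. Multiplying by $\sigma_l$ and averaging over $l$ and $m$, we get
$$
\mathbb E\langle\mathbb E_j\bar{\hat X}_k,\mathbb E_j\bar\eta_k\rangle\le\mathbb E\big(\overline{\sigma\varphi}_k+\bar\sigma_k\bar\psi_k\big).
$$

Subtract the two increments and use $\|\mathbb E_j\bar X_k\|\le\|\bar X_k\|$. The terms in $\varphi$ cancel. By (5), those in $\psi$ equal twice
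$$
\mathbb E\big(\bar\sigma_k\bar\psi_k-\overline{\sigma\psi}_k\big)=\sum_{r=0}^{s-1}\frac{s-1-2r}{4s}\,\mathbb E\psi_{k+r}+O(\beta_k)=B_k-B_{k+1}+O(\beta_k).\qquad∎
$$

For $s=1$, we have $\mathcal E_{j,k}=\|z_k-\mathbb E_jz_k\|^2$ and $B_k=0$. The right side of (13) is then at most $C(\|\rho_k\|^2+\beta_k)$, which is summable. Therefore
$$
\sum_{j\ge1}\|z_{j+r}-\mathbb E_jz_{j+r}\|^2\le Cr\qquad(r\ge0). \tag{14}
$$

The damping in (13) acts only on the primal variance. The next lemma shows that this carries at least half of the total, up to an affordable error.

**Lemma 3.** For all $N\ge s$, we have $\sum_{k=s}^{N-1}(V_k^\lambda-V_k^X)\le Cs$.

*Proof.* Write $[\xi,\xi']_r=\sum_{k=s}^{N-1}\mathbb E\langle\xi_k,\xi'_{k+r}\rangle$. Let $\simeq$ denote equality up to $O(1)$, uniformly in $N$, $s$ and $0\le r<s$. By (11), the bracket of two sequences of size $O(\rho_k)$ is $O(1)$. Thus (6) and (7) give
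$$
[\lambda,\lambda]_{r+1}-[\lambda,\lambda]_r=[\lambda,v^\lambda]_r\simeq[y,A\hat X]_r.
$$
For the primal variable, shift the summation index by one:
$$
\begin{aligned}
[X,X]_{r+1}-[X,X]_r&\simeq-[v^X,X]_{r+1}-[n^X,X]_{r+1}\\
&\simeq-[v^X,\hat X]_r-[n^X,X]_{r+1}\\
&\simeq[y,A\hat X]_r+[\eta,\hat X]_r-[n^X,X]_{r+1}.
\end{aligned}
$$
The last line uses (7), (11), $\sum_k\|e_k\|\le C$ and $k+r\le2k$. By Fenchel–Young,
$$
[\eta,\hat X]_r\le\sum_{k\ge s}\sigma_{k+r}\mathbb E(\psi_k+\varphi_{k+r})\le C.
$$
So $H(r):=[X,X]_r-[\lambda,\lambda]_r$ satisfies
$$
H(r)-H(0)\le Cr-\sum_{i=1}^r[n^X,X]_i.
$$

Let $M_l$ be the sum of $n_k^X$ over $k\in[l-r,l)\cap[s,N)$. Then $\mathbb E_{l-r}M_l=0$, and orthogonality gives $\sum_l\|M_l\|^2\le Cr$. By (14) and Cauchy–Schwarz,
$$
\Big|\sum_{i=1}^r[n^X,X]_i\Big|=\Big|\sum_{l>s}\mathbb E\langle M_l,X_l-\mathbb E_{l-r}X_l\rangle\Big|\le Cr.
$$
Hence $H(r)-H(0)\le Cr$. Since $\|z_k\|\le1$, for $0\le i<i+r<s$ we get
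$$
\sum_{k=s}^{N-1}\big(\|\lambda_{k+i+r}-\lambda_{k+i}\|^2-\|X_{k+i+r}-X_{k+i}\|^2\big)=2\big(H(r)-H(0)\big)+O(s)\le Cs.
$$
Finally, $V_k^X=s^{-2}\sum_{0\le i<i'<s}\|X_{k+i'}-X_{k+i}\|^2$, and likewise for $V_k^\lambda$. Averaging the last display proves the claim. ∎

### 4.2 Rates for the last iterate

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $x_k$ be generated by (1)–(2). In the original variables:

(i) For all $N\ge1$, with $C$ depending only on $\pi$, $L$ and $t_0$,
$$
\sum_{k=1}^Nk^3\,\mathbb E[h(x_k)-h^*]\le C\sqrt N\,\Big(\frac{|\Upsilon^{1/2}(x_0-x^*)|^2}{\alpha}+\frac{|y^*|^2}{\alpha^2}\Big).
$$

(ii) $h(x_k)-h^*=o(k^{-5/2}\log^2k)$ almost surely.

(iii) $|\Psi(x_k)-\Psi^*|=o(k^{-5/4}\log k)$ almost surely.

*Proof.* (i) Let $s=2m$ be even and $s\le N\le s^2$. Sum (13) over $s\le j\le k<N$. We have $\mathcal E_{j,N}\ge V_N$. By (14) and Lemma 3,
$$
\sum_{j=s}^{N-1}\mathcal E_{j,j}=\sum_{j=s}^{N-1}\big(V_j+\|\bar z_j-\mathbb E_j\bar z_j\|^2\big)\le2\sum_{j=s}^{N-1}V_j^X+Cs.
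$$
Each index $k$ occurs $k-s+1$ times. By (12), the damping terms sum to at most $-2\sum_{k=s}^{N-1}V_k^X+Cs$, which cancels the sum above. Summation by parts and (12) bound the contributions of $B_k$ and $\beta_k$ by $Cs$. Since $V_N\le1$, we obtain
$$
NV_N+\sum_{k=s}^{N-1}(k-s+1)\,\mathbb E\bar D_k\le Cs+\frac C{s^2}\sum_{k=s}^{N-1}k\|z_{k+s}-z_k\|^2. \tag{15}
$$

Put $\Delta_l=\|z_{l+m}-z_l\|^2\le4$. Then
$$
\|z_{k+s}-z_k\|^2\le2\Delta_k+2\Delta_{k+m},\qquad \sum_{l=k}^{k+m-1}\Delta_l\le2sV_k.
$$
Multiplying the second inequality by $2k$ and summing gives
$$
\sum_{l=2s}^{N-1}l\Delta_l\le8\sum_{k=s}^{N-1}kV_k.
$$
Only $O(s)$ other terms $l\Delta_l$ are needed in (15), and each is $O(s^2)$. So the right side of (15) is at most $Cs+Cs^{-2}\sum_{k=s}^{N-1}kV_k$.

Gronwall's lemma gives $NV_N\le Cs$ for $s\le N\le s^2$. The right side of (15) is therefore at most $Cs$.

Take $N=s^2$. For $4s\le l<s^2$, the coefficient of $\mathbb ED_l$ in (15) is at least $l/2$. Also $\sum_{l<4s}l\,\mathbb ED_l\le Cs$ by (11). Hence $\sum_{l<s^2}l\,\mathbb ED_l\le Cs$ for every even $s$. Using (10) and (11), and undoing the scaling, we find for all $N\ge1$
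$$
\sum_{k\le N}k\|\rho_k\|^2\le C\sqrt N\,|z_0|^2,\qquad \sum_{k\ge N}\|\rho_k\|^2\le CN^{-1/2}|z_0|^2. \tag{16}
$$
The second bound follows from the first by dyadic summation. The first implies (i).

(ii) Dyadic summation also gives $\mathbb E\sum_{k\ge2}k^{1/2}(\log k)^{-2}\rho_k^2<\infty$. Thus $\rho_k=o(k^{-1/4}\log k)$ almost surely, and $|Ax_k|\le C\rho_k/k$.

(iii) By (9), $z_k$ is almost surely bounded. By (3) and (4),
$$
f(\hat x_k)+\tfrac12|\hat x_k|^2\le-\pi t_k\langle\delta_k,\hat x_k\rangle-\langle y_k,A\hat x_k\rangle+\tfrac L2|\delta_k|^2\le\frac{C\rho_k(|z_k|+\rho_k)}{k}.
$$
This is $o(k^{-5/4}\log k)$. The Lagrangian gap is a sum of nonnegative block terms. Almost surely, for all large $k$, every block is active at some step in $[k/2,k)$. So the gap at $x_k$ has the same rate. It differs from $\Psi(x_k)-\Psi^*$ by a linear function of $Ax_k$, which is controlled by (ii). ∎

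**Remark 1.** The summability in the proof of (ii) also gives $h(x_k)-h^*\le k^{-7/2}\log^2k$ outside a random set of density zero. Any example approaching the exponent $5/2$ must therefore do so through rare bursts.

## 5 A lower bound in fixed dimension

### 5.1 The model

Let $d\ge3$ and draw one block uniformly at each step, so $\pi=1/d$. Block 1 is a scalar $a$, block 2 is a pair $(p,q)$, and the other blocks are scalars. For $0<\varepsilon\le1$, consider
$$
\Psi(x)=\tfrac12|x|^2+g(p,q),\qquad Ax=\pi(a+\varepsilon p,\ \varepsilon q,\ 0),\qquad b=(\pi,0,1),\qquad x_0=0. \tag{17}
$$
We take $\phi_i=0$ and $\mu_i=1$, and fix any $L\ge0$ and $t_0>\kappa$. Then $\alpha=1$.

The function $g$ ranges over the space $\mathcal G$ of finite convex functions on $\mathbb R^2$. Locally uniform convergence makes $\mathcal G$ completely metrisable. Assumption 1 holds for every $g\in\mathcal G$, since $\Psi$ is finite and strongly convex. For a fixed finite string of draws, the iterates depend continuously on $g$.

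Blocks $3,\dots,d$ stay at zero. Taking the third coordinate of $y^*$ to be zero, so does the third normalised dual coordinate. We omit these coordinates.

We now perturb an arbitrary $g$ so that it produces a late burst. Let $(a^*,x^{*(2)})$ be its solution and put $\xi^*=-x^{*(2)}-A_2^\top y^*\in\partial g(x^{*(2)})$. For $c_*>0$, $|\nu_*|\le c_*$ and $\theta\in[0,1]$, define $g_\theta(x^{*(2)}+(p,q))$ as
$$
\max\big\{g(x^{*(2)}+(p,q)),\ \ g(x^{*(2)})+c_*+\langle\xi^*,(p,q)\rangle+2c_*|q-\theta p|+\theta\nu_*p\big\}. \tag{18}
$$
As $c_*\to0$, we have $g_\theta\to g$ in $\mathcal G$, uniformly in $\theta$ and $\nu_*$. The solution is unchanged, and $y^*-(0,\nu_*/(\pi\varepsilon),0)$ is a multiplier.

Normalise the perturbed problem at this saddle point. On a neighbourhood of $0$ independent of $\theta$ and $\nu_*$,
$$
f=2c_*|q-\theta p|-\nu_*(q-\theta p).
$$
Nonexpansiveness of the proximal map gives $|\hat x_k^{(i)}|\le|x_k^{(i)}|+|A_i^\top y_k|/(\pi t_k)$. Hence, with $C$ depending only on $d$, $L$ and $t_0$,
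$$
|\hat z_k|+\rho_k+|\eta_k|\le C|z_k|,\qquad |X^{(2)}_{k+1}|\le|X^{(2)}_k|+C(\varepsilon+1/k)|z_k|. \tag{19}
$$
In particular, there is $c_0>0$, independent of $\theta$ and $\nu_*$, such that $|z_k|\le c_0k$ implies
$$
\eta_k=\nu_k(0,-\theta,1)\ \text{ for a scalar }\nu_k,\qquad\text{and}\qquad \hat q_k=\theta\hat p_k\ \text{ if }|\nu_k|<c_*. \tag{20}
$$

For a large integer $N$, set
$$
\theta=(\sqrt N\log N)^{-1}.
$$
Given a constant $Z$, call $k\in[N/2,N]$ *ready* if
$$
N^{-1/4}\le|z_k|\le Z\qquad\text{and}\qquad|\nu_k|\ge|z_k|/Z.
$$
Readiness is determined by the draws preceding step $k$.

### 5.2 Slow oscillations

**Lemma 5.** Fix $\varepsilon$, $g$, $c_*$ and an integer $n\ge1$. There are $\nu_*$ and $Z$ such that, for all large $N$, there are at least $N/5$ ready times with probability at least $1-4/n$.

*Proof.* Constants may depend on the fixed data, but not on $\theta$ or $\nu_*$. Note that $|z_0|\le C$. Put $\varsigma=(1+\theta^2+\varepsilon^2)^{1/2}$ and $\omega=\pi\varepsilon\theta/\varsigma$. Let $Y_k$ be the second coordinate of $\lambda_k$, and set
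$$
U_k=(X_k^p+\theta X_k^q-\varepsilon X_k^a)/\varsigma,\qquad\zeta_k=(U_k,Y_k).
$$
The quantities $X_k^a+\varepsilon X_k^p$ and $X_k^q$ are $O(\rho_k)$. By (3), so is the first coordinate of $\lambda_k$. Thus, whenever (20) holds,
$$
|\zeta_k|\le|z_k|\le C(|\zeta_k|+\rho_k),\qquad|\nu_k+\pi\varepsilon Y_k|\le C\rho_k. \tag{21}
$$
If also $\hat q_k=\theta\hat p_k$, then $\hat X_k^p=U_k/\varsigma+O(\rho_k)$, and (7) becomes
$$
\zeta_{k+1}=T_k\zeta_k+n_k^\zeta+e_k',\qquad T_k=\begin{pmatrix}1-1/k&-\omega\\ \omega&1\end{pmatrix},\qquad|e_k'|\le C(\theta\rho_k+|e_k|). \tag{22}
$$
At such steps the drift of $Y_k$ is $\pi\varepsilon\theta\hat X_k^p=O(\theta|z_k|)$. At all other steps we set $e_k'=0$.

*Step 1: choice of $\nu_*$.* Take $n$ distinct candidates for $\nu_*$. At $\theta=0$ they give the same function (18), and their values of $Y_K$ differ by deterministic shifts independent of $K$. Choose $\chi>0$, with $\pi\varepsilon\chi\le c_*/2$, so that the $n$ events $\{|Y_K|\le\chi\}$ are disjoint for every $K$.

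By (9) and the maximal inequality, there is $Z_0$ such that $\sup_k|z_k|\le Z_0$ outside an event of probability $1/n$. Fix a small $\chi'>0$. By (16) and Doob's inequality, there is $K\ge Z_0/c_0$ such that, outside another event of probability $1/n$,
$$
\rho_k\le\chi',\qquad\Big|\sum_{i=j}^kn_i\Big|\le\chi'\qquad(K\le j\le k).
$$
Both statements are uniform in $\theta$ and $\nu_*$.

Choose a candidate with $\mathbb P(|Y_K|\le\chi)\le1/n$ at $\theta=0$. By continuity on the finitely many strings of length $K$, this bound persists for small $\theta$. We work outside these three exceptional events.

If $\chi'$ is small enough, (6), (20) and (21) give two properties for every $k\ge K$. First, $|Y_{k+1}-Y_k|\le\chi/4$. Second, (22) holds whenever $|Y_k|\le\chi$.

*Step 2: the amplitude.* For $k>K$, let $j(k)-1$ be the last index in $[K,k)$ at which $|Y|>\chi$. Then $|Y_{j(k)}|\ge3\chi/4$, and (22) holds at all steps in $[j(k),k)$.

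Put $k_0=\lceil\iota/\omega\rceil$, where $0<\iota\le\min\{1/2,\chi/(2Z_0)\}$ is a small constant. Then
$$
|Y_{k_0}|\ge3\chi/4-C\theta Z_0k_0-\chi'\ge\chi/2.
$$
Let $\Gamma_k=T_{k-1}\cdots T_{k_0}$. Appendix B shows that
$$
|\Gamma_k\xi|\asymp(\theta k)^{-1/2}|\xi|\qquad(k_0\le k\le N,\ \xi\in\mathbb R^2). \tag{23}
$$
Define
$$
Q=\max_{k_0\le j<k\le N}\Big|\sum_{i=j}^{k-1}\Gamma_{i+1}^{-1}(n_i^\zeta+e_i')\Big|.
$$
By Doob's inequality and (16), the martingale part of $Q$ has second moment at most $C\theta\sqrt N$. Since $1/i\le C\theta$ for $i\ge k_0$, the other part has expectation at most
$$
C\sum_{i=k_0}^N\sqrt{\theta i}\,\big(\theta\|\rho_i\|+i^{-3/2}\big)\le C(\theta^2N)^{3/4}+C\sqrt\theta\log N.
$$
Hence $Q\to0$ in probability. By (16), also $\sqrt{\theta N}\sup_{k\ge N/2}\rho_k\to0$ in probability. After discarding a fourth event of probability at most $1/n$, both quantities are bounded by a deterministic $o(1)$.

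Apply (22) from time $\max\{k_0,j(k)\}$, at which $|\zeta|\ge\chi/2$. This gives $|\Gamma_k^{-1}\zeta_k|\ge c-Q$. Uniformly for $k\in[N/2,N]$, therefore,
$$
|\zeta_k|\ge c(\theta N)^{-1/2}\ge N^{-1/4},\qquad\rho_k=o(|\zeta_k|). \tag{24}
$$

*Step 3: the phase.* Suppose $N/2\le k\le N-k_0$ and $|Y_k|<\iota|\zeta_k|/4$. On $[N/2,N]$, each $T_i$ differs from rotation through $\omega$ by $O(\omega^2+1/N)=o(1/k_0)$. As long as (22) holds, and for $i\le k_0$, the bounds on $Q$ and (23)–(24) give
$$
\zeta_{k+i}=\operatorname{Rot}(\omega i)\zeta_k+o(|\zeta_k|).
$$
This implies $|Y_{k+i}|\le2\iota Z_0\le\chi$, so by induction (22) holds throughout these steps. At $i=k_0$ the angle is $\iota+o(1)$, and hence $|Y_{k+k_0}|\ge\iota|\zeta_{k+k_0}|/4$.

So at least one index of every pair $k,k+k_0$ in $[N/2,N]$ satisfies $|Y|\ge\iota|\zeta|/4$. Since $k_0=o(N)$, there are at least $N/5$ such indices. By (21) and (24), they are ready for a suitable constant $Z$. ∎

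### 5.3 Bursts

**Lemma 6.** Let $\varepsilon$ be sufficiently small, depending only on $d$, $L$ and $t_0$. There is $\epsilon_0>0$ with the following property. Fix $g$, $c_*$, $\nu_*$ and $Z$, and let $N$ be large. At any ready time $k$, with conditional probability at least $N^{\epsilon_0-1}$,
$$
|a_{j+1}-a_j|\ge N^{-5/4-1/d}\log N\quad\text{for some }j\in[k,k+\log^2N].
$$

*Proof.* *Step 1: amplifying strings.* Let $G$ be the geometric waiting time for block 1, and put $m(\gamma)=\mathbb E|1-\pi G|^\gamma$. Then $m(1)=2(1-\pi)^d$ and $m(2)=1-\pi$. Set
$$
\gamma=\frac{2d}{d-2},\qquad\ell=-\log(1-\pi)\ge\frac1{d-1/2}.
$$
Convexity of $\log m$ gives
$$
\log m(\gamma)\ge\log m(2)+(\gamma-2)\log\frac{m(2)}{m(1)}=\frac{(3d-2)\ell-4\log2}{d-2}>0,
$$
because $(3d-2)\ell\ge2.8>4\log2$. Choose $G_0$ with $\mathbb E[|1-\pi G|^\gamma;\,G\le G_0]>1$.

For independent waiting times $G_1,\dots,G_{n_0}\le G_0$, the product $\Pi=\prod_i|1-\pi G_i|$ takes at most $(n_0+1)^{G_0}$ values. Its $\gamma$-th moment on this event grows exponentially in $n_0$. For large $n_0$, some value $4\Lambda>0$ therefore satisfies
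$$
\mathbb P\big(\Pi=4\Lambda,\ \max_iG_i\le G_0\big)\ge(2/\Lambda)^\gamma. \tag{25}
$$
Necessarily $\Lambda\ge2$. Let $\mathcal W$ be the corresponding finite set of strings of draws. Each ends at its $n_0$-th occurrence of block 1.

*Step 2: the effect of a string.* In this step $C$ depends only on $d$, $L$ and $t_0$. Let $u=X^a+\varepsilon X^p$, and let $l$ be the first coordinate of $\lambda$. Consider a step after time $N/2$ at which (20) holds, and put $F=\varepsilon\theta\nu/\pi-\varepsilon^2(l+\pi u)$. Up to errors $O(|z|/N)$, equation (3) gives $t\delta^a=-(l+\pi u)$ and
$$
(u,l)\longmapsto\begin{cases}((1-\pi)u-l,\ 0)&\text{if block 1 is drawn},\\(u+F,\ l+\pi u+F)&\text{if block 2 is drawn},\\(u,\ l+\pi u)&\text{otherwise}.\end{cases} \tag{26}
$$
By (3), (19) and (26), for large $N$ one step increases $|z|$ by at most $C(\varepsilon|z|+|u|+|l|)$.

Without $F$ and the errors, a waiting time $G$ maps $(u,0)$ to $((1-\pi G)u,0)$. Consider a string of length at most $\max\{n_0G_0,9d\}$ that ends in 1 and has product $\Pi$. Marking its final state by primes, we obtain
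$$
\begin{gathered}
|u'|\ge\Pi|u|-C(\varepsilon|u|+|l|+\theta|z|),\qquad|l'|\le C|z|/N,\\
|z'|\le(1+C\varepsilon)|z|+C(|u|+|l|).
\end{gathered} \tag{27}
$$
If block 2 does not occur, the error in the first inequality is only $C(|l|+|z|/N)$.

Fix $\varepsilon\le1/C$ and $0<\chi_1\le\min\{1/C,\pi/4\}$, and define the cone
$$
\mathcal K=\{z:\ |l|+\theta|z|\le\chi_1|u|\}.
$$
For $z\in\mathcal K$, a string in $\mathcal W$ and large $N$, (27) yields
$$
|u'|\ge(4\Lambda-2)|u|\ge3\Lambda|u|,\qquad|l'|+\theta|z'|\le4\chi_1|u|\le\chi_1|u'|.
$$
So these strings preserve $\mathcal K$ and amplify $u$.

*Step 3: entering the cone.* Start at a ready time $k$. Up to $O(|z_k|/N)$, the strings $(1)$, $(3,1)$ and $(2,1)$ turn $u$ into
$$
(1-\pi)u-l,\qquad(1-2\pi)u-l,\qquad(1-2\pi)u-l-\pi F.
$$
The number $\theta\nu_k$ is a fixed linear combination of these three expressions. One of the strings therefore leads to
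$$
|u|\ge c\theta|z_k|,\qquad|l|\le C|z_k|/N,\qquad|z|\le C|z_k|.
$$

Now repeat the string consisting of $9d-1$ draws of block 3 followed by block 1. It has $\Pi=8$. During any bounded number of repetitions, $|l|+|z|/N=o(|u|)$. So each repetition gives
$$
|u'|\ge7|u|,\qquad\frac{\theta|z'|}{|u'|}\le\frac27\,\frac{\theta|z|}{|u|}+C\theta.
$$
After a number of draws bounded independently of $N$, the state lies in $\mathcal K$ and $|u|\ge cN^{-3/4}/\log N$. These draws have probability bounded below independently of $N$.

*Step 4: amplification.* Let $M$ be the least integer with $\Lambda^M\ge N^{1/\gamma}=N^{1/2-1/d}$. Since $3^M$ exceeds a positive power of $N$, at most $M$ strings from $\mathcal W$ bring $|u|$ to at least
$$
R=N^{-1/4-1/d}\log^2N.
$$
Stop at the first string boundary at which this holds, and draw block 1 once more. Since the state lies in $\mathcal K$, this gives $|a_{j+1}-a_j|\ge\pi R/(2t_j)$, which is the required size.

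At earlier string boundaries $|z|\le R/\theta$, and one string increases $|z|$ by at most a bounded factor. Hence $|z|=o(N)$ throughout, which justifies the use of (20) by induction.

The procedure takes $O(\log N)$ steps. By (25), its probability is at least
$$
c(2/\Lambda)^{\gamma M}\ge c\,2^{\gamma M}/N\ge N^{\epsilon_0-1}
$$
for some $\epsilon_0>0$ depending only on $\Lambda$. ∎

### 5.4 Sharpness of the exponents

**Theorem 7.** Let $d\ge3$, draw one block uniformly per iteration, and use the step sizes (1) with any fixed $L\ge0$ and $t_0>\kappa$. For sufficiently small $\varepsilon>0$, there is a dense $G_\delta$ set $\mathcal G_0\subset\mathcal G$ such that the following holds for problem (17).

(i) For every $g\in\mathcal G_0$, almost surely,
$$
\limsup_{k\to\infty}k^{5/2+2/d}\big(h(x_k)-h^*\big)=\infty.
$$

(ii) For every $g\in\mathcal G_0$ in the nonempty open set $\{g(1/\varepsilon,0)>g(0,0)\}$, almost surely also
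$$
\limsup_{k\to\infty}k^{5/4+1/d}\,|\Psi(x_k)-\Psi^*|=\infty.
$$

*Proof.* Let $\Omega_n$ be the event that $j^{5/4+1/d}|a_{j+1}-a_j|>n$ for some $j\ge n$. Put
$$
\mathcal U_n=\{g\in\mathcal G:\ \mathbb P(\Omega_n)>1-5/n\}.
$$
Membership in $\mathcal U_n$ is witnessed by strict inequalities on finitely many finite strings. So $\mathcal U_n$ is open.

To prove density, fix $g$, take $c_*$ arbitrarily small, and use the perturbation supplied by Lemma 5. Select ready times successively, each the first one more than $\log^2N+1$ steps after its predecessor. These are stopping times.

With probability at least $1-4/n$, at least $M_N=\lfloor N/(10\log^2N)\rfloor$ times are selected. By Lemma 6, the probability that $M_N$ times are selected and none is followed by a burst is at most
$$
(1-N^{\epsilon_0-1})^{M_N}\longrightarrow0.
$$
For large $N$ a burst implies $\Omega_n$, so $g_\theta\in\mathcal U_n$. This proves density.

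By Baire's theorem, $\mathcal G_0=\bigcap_n\mathcal U_n$ is dense. The events $\Omega_n$ decrease, so for $g\in\mathcal G_0$ their intersection has probability one. Thus
$$
\limsup_jj^{5/4+1/d}|a_{j+1}-a_j|=\infty\quad\text{almost surely}.
$$
When $a$ moves, no other block does, and so $|A(x_{j+1}-x_j)|=\pi|a_{j+1}-a_j|$. This proves (i).

At the same steps, in the original variables,
$$
\Psi(x_{j+1})-\Psi(x_j)=\tfrac12(a_{j+1}+a_j)(a_{j+1}-a_j),
$$
and $a_j\to a^*$ because $z_j$ is bounded. The only feasible triple $(a,p,q)$ with $a=0$ is $(0,1/\varepsilon,0)$. Under the condition in (ii), it costs more than the feasible triple $(1,0,0)$. Hence $a^*\ne0$, and (ii) follows. ∎

## 6 Conclusion

For the accelerated method of [1], under strong convexity, a saddle point and equal sampling marginals, the worst-case almost sure exponents of the last iterate are $5/2$ for the squared residual and $5/4$ for the objective. The worst case is taken over all numbers of blocks. The last iterate thus does better than was known, but does not inherit the rates of the averaged sequence.

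For fixed $d\ge3$ and uniform single-block sampling, we have only located the feasibility exponent in $[5/2,\,5/2+2/d]$. Its exact value remains open, as does the need for the logarithms in Theorem 4.

## Appendix A Step size policy

Put $c_1=\kappa+\pi^{-1}-1\ge1$. In normalised variables, (1) reads
$$
(\sigma_{k+1}-\sigma_k)(\sigma_{k+1}+\sigma_k+c_1)=\sigma_k.
$$
The increments are positive and below $1/2$. They are therefore at least $\sigma_0/(2\sigma_0+c_1+1/2)$, so $\sigma_k\asymp k$. Substituting this back gives $\sigma_{k+1}-\sigma_k=\frac12+O(1/k)$. Summation and $W_k=\sigma_k(\sigma_k+c_1)$ give the rest of (5).

## Appendix B Proof of (23)

For $k_0\le k<\lceil1/\omega\rceil$, we have $T_k=I+O(\omega)$, with a constant depending on $\iota$. There are $O(1/\omega)$ such factors, so their partial products and the inverses of these are bounded.

For $k\ge1/\omega$, write $\Gamma_k\xi=(U,Y)$, $T_k(U,Y)=(U',Y')$ and $S=U^2+Y^2$. The quantity $I_k=kS+UY/\omega$ lies between $kS/2$ and $3kS/2$. Direct expansion gives
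$$
\begin{aligned}
(k+1)(U'^2+Y'^2)-kS&=Y^2-U^2+O\big((k\omega^2+1/k)S\big),\\
(U'Y'-UY)/\omega&=U^2-Y^2+O\big((\omega+1/(\omega k))S\big).
\end{aligned}
$$
Hence $I_{k+1}=\big(1+O(\omega^2+\omega^{-1}k^{-2})\big)I_k$. The relative errors are $O(\omega)$, and their sum over $1/\omega\le k\le N$ is bounded because $\omega^2N\le1$. Therefore $I_k\asymp|\xi|^2/\omega$, which is (23).
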